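# Convergence of Privacy-preserving Decentralized Optimization via a Trapping Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits an algorithm of Zhang, Gao, and Wang in which each agent hides its objective function by splitting it into two time-varying pieces. The original convergence proof combines a linear contraction estimate, a bound on the drift of the optimal multipliers, and a summation of the accumulated errors. We give a short proof that needs none of the three. The iteration maps are nonexpansive and converge to a map with one fixed point, so every ball around that point eventually traps the iterates. The proof uses neither strong convexity nor Lipschitz gradients. We also derive the accompanying privacy guarantee from an explicit construction.

## I. Introduction

We study a connected network of $N$ agents that jointly solve

$$
\min_{\tilde x\in\mathbb R^n}\ \bar f(\tilde x)=\sum_{i=1}^N f_i(\tilde x), \tag{1}
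$$

where only agent $i$ knows $f_i$. The alternating direction method of multipliers (ADMM) and its proximal Jacobian variant [2] solve (1) by exchanging states between neighbors, but these states can disclose the local gradients. Remedies include added noise [3], which costs accuracy, and encryption [4], which costs computation. Zhang, Gao, and Wang [1] instead let each agent split $f_i$ into two pieces that change from step to step. Their convergence theorem [1, Theorem 2] says that the exact solution is still reached if the pieces converge, however slowly.

The proof in [1] follows the analysis of dynamic ADMM by Ling and Ribeiro [5]. It uses strong convexity, Lipschitz gradients, and a spectral bound on the multiplier error to obtain a contraction factor. It then estimates how far the optimal multiplier moves in one step and sums these displacements against a geometric sequence. Simonetto [6] treats general time-varying averaged operators, but his exact convergence result assumes summable drift, which [1] does not. Closest to our approach is the work of Maros and Jaldén [7], who replace linear convergence by compactness to show that ADMM tracks a moving optimum in a beamforming problem.

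Our ingredients have known sources. Reading multiplier methods as proximal point iterations goes back to Rockafellar [8], and factoring a semidefinite metric to obtain a firmly nonexpansive map is the reduction of Bredies et al. [9]. The stability of such iterations under nonsummable perturbations was studied by Lemaire [10] and Zaslavski [11], and it has an analogue for holomorphic maps [12]. We do not claim that principle as new, and we prove the form we need directly. Establishing privacy through indistinguishable runs is also standard; see, for example, [13].

*Contributions:* We prove the convergence theorem of [1] without a contraction factor, a multiplier error bound, or a moving optimum. The only inequality drawn from the ADMM step is monotonicity of the gradient. As a result, the theorem extends to convex differentiable functions whenever (1) has a unique solution. Separately, we replace the count of equations and unknowns behind [1, Theorem 1] by a construction of indistinguishable runs.

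*Organization:* Sec. II recalls the adversaries and the ADMM step, and Sec. III states the algorithm. Sec. IV treats privacy. Sec. V and the Appendix contain the convergence proof, which does not use Sec. IV. Sec. VI concludes.

## II. Background

### A. Attack Model

An *honest-but-curious agent* obeys the protocol and analyzes whatever it sees. An *external eavesdropper* reads all messages. We cover both by giving the adversary every message, every parameter, and all data of the agents other than its target.

### B. Proximal Jacobian ADMM

Take a connected undirected graph with at least two nodes. Node $l$ has a convex differentiable function $h_l$, a state $x_l\in\mathbb R^n$, a neighbor set $\mathcal N_l$ of size $D_l$, and a coefficient $\gamma_l>0$. For a penalty $\rho>0$ and multipliers $\lambda_{l,m}=-\lambda_{m,l}$, one step is

$$
x_l^{k+1}=\arg\min_{\tilde x}\Big\{h_l(\tilde x)+\frac{\gamma_l\rho}{2}\|\tilde x-x_l^k\|^2+\sum_{m\in\mathcal N_l}\Big((\lambda_{l,m}^{k})^T(\tilde x-x_m^k)+\frac\rho2\|\tilde x-x_m^k\|^2\Big)\Big\}, \tag{2}
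$$

$$
\lambda_{l,m}^{k+1}=\lambda_{l,m}^k+\rho\,(x_l^{k+1}-x_m^{k+1}),\qquad m\in\mathcal N_l. \tag{3}
$$

Orient the edges, stack the states into $x$, and stack one multiplier per edge into $\lambda$. Let $A$ be the edge-node incidence matrix tensored with $I_n$, and put

$$
h(x)=\sum_l h_l(x_l),\qquad M=\operatorname{diag}\{\gamma_l+D_l\}\otimes I_n\succeq I,\qquad Q=M-A^TA.
$$

In [1], $M$ is written $U+D$. Block $l$ of $Qx$ is $\gamma_lx_l+\sum_{m\in\mathcal N_l}x_m$, so (2)–(3) are equivalent to

$$
\nabla h(x^{k+1})+\rho Mx^{k+1}=\rho Qx^k-A^T\lambda^k,\qquad \lambda^{k+1}=\lambda^k+\rho Ax^{k+1}. \tag{4}
$$

## III. Privacy-preserving Decentralized Optimization

The algorithm of [1] runs (2)–(3) on a virtual graph $G'$ with $2N$ nodes. Agent $i$ operates two nodes, with states $x_i^\alpha$ and $x_i^\beta$. The $\alpha$-nodes are linked as the agents are, and each $\beta$-node is linked only to the $\alpha$-node of the same agent. From now on $A$, $M$, and $Q$ refer to $G'$.

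---

**Algorithm I** [1]

**Initial Setup:** Choose the states $x^0$, exchange the $\alpha$-states, and set $\lambda^0=Ax^0$.

For $k=1,2,\dots$, each agent $i$ does the following.

1. Choose a splitting $f_i=f_i^{\alpha k}+f_i^{\beta k}$.
2. Compute $x_i^{\alpha k}$ and $x_i^{\beta k}$ by (2), with node functions $f_i^{\alpha k}$ and $f_i^{\beta k}$.
3. Send $x_i^{\alpha k}$ to the neighboring agents.
4. Update the multipliers by (3).

---

Thus $(x^k,\lambda^k)$ arises from $(x^{k-1},\lambda^{k-1})$ by the step (4) for the function

$$
h^k(x)=\sum_{i=1}^N\big(f_i^{\alpha k}(x_i^\alpha)+f_i^{\beta k}(x_i^\beta)\big).
$$

The hypotheses of [1, Theorem 2] are the following, for some constants $m_f>0$ and $L<\infty$.

- **(C1)** Each $f_i$ is $2m_f$-strongly convex and has a Lipschitz gradient.
- **(C2)** All pieces $f_i^{\alpha k}$ and $f_i^{\beta k}$ are $m_f$-strongly convex and have $L$-Lipschitz gradients.
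- **(C3)** The pieces $f_i^{\alpha k}$ are bounded on bounded sets and converge to a function $f_i^{\alpha*}:\mathbb R^n\to\mathbb R$.
- **(C4)** $Q$ is positive semidefinite.

We read the convergence in (C3) as pointwise, and we write $\tilde x^*$ for the solution of (1).

## IV. Privacy Analysis

We say that $\nabla f_j(p)$ is *not revealed* if another run satisfying (C1)–(C4), for some constants, gives the adversary the same observations for all time and has a different value of $\nabla f_j(p)$.

**Theorem 1.** *Consider a run of Algorithm I with convex differentiable pieces, an agent $j$, and a convex differentiable function $\varphi$ on $\mathbb R^n$. There is a run with $f_j+\varphi$ in place of $f_j$ that gives the adversary the same observations. If the first run satisfies (C1)–(C4), and $\varphi$ has a Lipschitz gradient and vanishes near $\tilde x^*$, then the second run also satisfies (C1)–(C4).*

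*Proof.* Write $a^k=x_j^{\alpha k}$ and $b^k=x_j^{\beta k}$, and let $\nu^k$ be the multiplier from agent $j$'s $\alpha$-node to its $\beta$-node. Put $\sigma^k=\nu^{k-1}-\rho b^{k-1}$ and $\kappa=\rho(\gamma_j^\beta+1)$. The optimality conditions of (2) at these two nodes are

$$
\nabla f_j^{\alpha k}(a^k)+\sigma^k=w^k,\qquad
\nabla f_j^{\beta k}(b^k)+\kappa(b^k-b^{k-1})-\sigma^k=\rho a^{k-1}, \tag{5}
$$

where $w^k$ depends only on the messages and parameters. Let $\hat b^0=b^0$, and define $\hat b^k$ by

$$
\nabla(f_j^{\beta k}+\varphi)(\hat b^k)+\kappa(\hat b^k-\hat b^{k-1})=\nabla f_j^{\beta k}(b^k)+\kappa(b^k-b^{k-1}). \tag{6}
$$

This has a unique solution, being the optimality condition of a strongly convex problem. Form $\hat\nu^k$ and $\hat\sigma^k$ from $a$ and $\hat b$ by the same rules as $\nu^k$ and $\sigma^k$. With $c^k=\sigma^k-\hat\sigma^k$, take the pieces

$$
f_j^{\alpha k}(\tilde x)+(c^k)^T\tilde x
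\qquad\text{and}\qquad
f_j^{\beta k}(\tilde x)+\varphi(\tilde x)-(c^k)^T\tilde x .
$$

They sum to $f_j+\varphi$, and by (6) they satisfy (5) with $a^k,\hat b^k,\hat\sigma^k$. By induction on $k$, all messages and all data of the other agents are unchanged.

For the second claim only (C3) needs checking, and it suffices to show that $c^k$ converges. With $d^k=\hat b^k-b^k$, rule (3) gives $c^k=\rho\,(d^{k-1}+\sum_{s<k}d^s)$. By Theorem 2 below, $b^k\to\tilde x^*$, so $\nabla\varphi(b^k)=0$ for large $k$. For such $k$, the inner product of (6) with $d^k$ gives $(m_f+\kappa)\|d^k\|\le\kappa\|d^{k-1}\|$. Hence $d^k$ decays geometrically and $c^k$ converges. ∎

**Corollary 1.** *Under (C1)–(C4), $\nabla f_j(p)$ is not revealed at any $p\ne\tilde x^*$, even if all other agents cooperate with an eavesdropper.*

*Proof.* Let $\varphi$ be any positive multiple of the squared distance to a closed ball that is centered at $\tilde x^*$, has positive radius, and misses $p$. Then Theorem 1 applies, and $\nabla\varphi(p)\neq0$. ∎

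## V. Convergence Analysis

In this section we suppose $Q\succeq0$ and make three assumptions, which follow from (C1)–(C3).

**Assumption 1.** Each $f_i$ is convex and differentiable, and $\bar f$ has exactly one minimizer $\tilde x^*$.

**Assumption 2.** All pieces $f_i^{\alpha k}$ and $f_i^{\beta k}$ are convex and differentiable.

**Assumption 3.** For each $i$, the pieces $f_i^{\alpha k}$ converge pointwise to a real-valued function.

Then $h^k$ converges pointwise to a convex function $h^*$, and $h^*(\mathbf 1\otimes\tilde x)=\bar f(\tilde x)$. Put $x^*=\mathbf 1\otimes\tilde x^*$. Dividing all functions and multipliers by $\rho$ leaves the states unchanged, so we take $\rho=1$.

Let $P=Q^{1/2}$. The step (4) depends on $x^k$ only through $Px^k$, and every $\lambda^k$ lies in the range of $A$. We therefore work in the Euclidean space $Z=\mathbb R^{2Nn}\times\operatorname{range}A$. For a convex differentiable $h$, define $T_h:Z\to Z$ by

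$$
T_h(u,\lambda)=(Px,\ \lambda+Ax),\qquad\text{where}\quad \nabla h(x)+Mx=Pu-A^T\lambda. \tag{7}
$$

The vector $x$ exists and is unique because $h(x)+\frac12x^TMx$ is strongly convex. With $z^k=(Px^k,\lambda^k)$ and $T_k=T_{h^k}$, Algorithm I becomes

$$
z^k=T_kz^{k-1}.
$$

Since $M=P^2+A^TA$, the equation for $x$ can also be written in terms of $(u^+,\lambda^+)=(Px,\lambda+Ax)$ as

$$
\nabla h(x)=P(u-u^+)-A^T\lambda^+. \tag{8}
$$

**Lemma 1.** *For every convex differentiable $h$ and all $z,z'\in Z$,*

$$
\|T_hz-T_hz'\|^2+\|(z-T_hz)-(z'-T_hz')\|^2\le\|z-z'\|^2 .
$$

*Proof.* Write $z^+=T_hz$, and let $\Delta$ denote the difference between the values of a quantity at $z$ and at $z'$. We have $P\Delta x=\Delta u^+$ and $A\Delta x=\Delta\lambda^+-\Delta\lambda$. Monotonicity of $\nabla h$ and (8) give

$$
0\le\Delta x^T\Delta(\nabla h)=(\Delta z^+)^T(\Delta z-\Delta z^+).
$$

Now expand $\|\Delta z\|^2=\|\Delta z^++(\Delta z-\Delta z^+)\|^2$. ∎

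**Lemma 2.** *The function $h^*$ is differentiable, and $T_k$ converges pointwise to $T=T_{h^*}$.*

*Proof.* At any point, the linearization errors of $f_i^{\alpha k}$ and $f_i^{\beta k}$ are nonnegative and add up to that of $f_i$. Hence, for fixed $x$,

$$
h^k(x+d)-h^k(x)-\nabla h^k(x)^Td=o(\|d\|)\quad\text{uniformly in }k.
$$

This uniformity lets us interchange $k\to\infty$ and $d\to0$ in the difference quotients, so $\nabla h^k(x)$ converges. Letting $k\to\infty$ in the display shows that its limit is the gradient of $h^*$ at $x$.

Now fix $z\in Z$, and let $x_k$ and $x$ solve (7) for $h^k$ and $h^*$. Then

$$
\nabla h^k(x_k)-\nabla h^k(x)+M(x_k-x)=\nabla h^*(x)-\nabla h^k(x).
$$

Taking the inner product with $x_k-x$ and using $M\succeq I$ gives $\|x_k-x\|\le\|\nabla h^*(x)-\nabla h^k(x)\|\to0$. ∎

**Lemma 3.** *The map $T$ has exactly one fixed point, and it has the form $z^*=(Px^*,\lambda^*)$.*

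*Proof.* By (7) and (8), $(u,\lambda)$ is fixed if and only if some $x$ satisfies

$$
Ax=0,\qquad u=Px,\qquad \nabla h^*(x)=-A^T\lambda .
$$

As $G'$ is connected, the first equation says that $x=\mathbf 1\otimes\tilde x$ for some $\tilde x$. The map $A^T$ is a bijection from $\operatorname{range}A$ onto $(\ker A)^\perp$, which consists of the vectors whose blocks sum to zero. The blocks of $\nabla h^*(\mathbf 1\otimes\tilde x)$ sum to $\nabla\bar f(\tilde x)$. So the last equation is solvable exactly when $\tilde x=\tilde x^*$, and it then determines $\lambda$. ∎

**Theorem 2.** *If $Q\succeq0$ and Assumptions 1–3 hold, then in Algorithm I every state $x_i^{\alpha k}$ and $x_i^{\beta k}$ converges to the solution $\tilde x^*$ of (1). In particular, this is so under (C1)–(C4).*

*Proof.* See the Appendix, where we show that each ball around $z^*$ eventually traps $z^k$. ∎

**Remark 1.** The vector $x^*$ minimizes $h^k$ subject to $Ax=0$ for every $k$, so Theorem 2 contains [1, Theorem 2]. The proof in [1] ends with $(x^k-x^*)^TQ(x^k-x^*)\to0$, whereas ours gives $x^k\to x^*$ even for singular $Q$. We do not recover the quantitative tracking bound of [1, Lemma 3], which is not part of the theorem.

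## VI. Conclusions

The function-decomposition algorithm converges because its steps are nonexpansive and their limit moves every other point strictly closer to its fixed point. No rate is needed for either the algorithm or the splitting. Under the original hypotheses, the messages do not determine a local gradient at any point other than the optimum.

## Appendix

### A. Proof of Theorem 2

By Lemma 1, $T$ and all $T_k$ are nonexpansive. Since $z^*$ is the only fixed point of $T$, Lemma 1 with $z'=z^*$ also gives

$$
\|Tz-z^*\|^2\le\|z-z^*\|^2-\|z-Tz\|^2<\|z-z^*\|^2\qquad(z\ne z^*).
$$

Fix $\varepsilon>0$, and let $B\subset Z$ be the closed ball of radius $\varepsilon$ around $z^*$. Then $T(B)$ is a compact subset of the interior of $B$. The maps $T_k$ are equicontinuous, so their convergence in Lemma 2 is uniform on $B$. Hence there are $\delta>0$ and $k_0$ such that

$$
\|T_kw-z^*\|\le\varepsilon-\delta\qquad(w\in B,\ k\ge k_0).
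$$

Given any $z\in Z$, let $w$ be the point of $B$ nearest to $z$. For $k\ge k_0$,

$$
\|T_kz-z^*\|\le\|z-w\|+\|T_kw-z^*\|\le\max\{\|z-z^*\|,\varepsilon\}-\delta .
$$

Thus, from step $k_0$ on, an iterate outside $B$ moves at least $\delta$ closer to $z^*$, and an iterate inside $B$ stays there. So $z^k\in B$ for all large $k$. As $\varepsilon$ was arbitrary, $z^k\to z^*$.

Finally,

$$
Mx^k=P(Px^k)+A^T(\lambda^k-\lambda^{k-1})\longrightarrow Qx^*=Mx^*,
$$

and $M$ is invertible, so $x^k\to x^*$. ∎
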